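# Optimal Gadgets without Heredity

Claude

*Autonomous unpublished manuscript*

## Abstract

Trevisan, Sorkin, Sudan and Williamson showed that linear programming finds a best gadget reducing a Boolean constraint $f$ to a finite constraint family $\mathcal F$, provided that $\mathcal F$ is *hereditary*, that is, closed under identifying variables. Without this hypothesis a best gadget need not exist.

We extend their theorem to every finite family. Fix $\mathcal F$, and let $f$ have arity $k$ and $s$ satisfying assignments. In time $2^{\mathrm{poly}(2^s+k)}$ one can decide whether a gadget exists, compute the infimum of the achievable performances exactly, and decide whether it is attained. If it is attained, an explicit linear program finds an optimal gadget with at most $2^{2^{\mathrm{poly}(2^s+k)}}$ auxiliary variables. The infimum is always algebraic, and it can be irrational. The algorithm and the bound also apply to strict gadgets, with $2^k$ in place of $s$.

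We also prove lower bounds for two specially constructed finite families, each against an infinite sequence of functions $f$. For the first family, optimal gadgets exist but need $2^{2^{\Omega(s)}}$ auxiliary variables. The second family is hereditary, and its optimal gadgets need $2^s/s^{O(1)}$ auxiliary variables, nearly the $2^s$ allowed by the original theorem.

## 1 Introduction

A gadget simulates one constraint by a weighted collection of constraints of another kind, with the help of auxiliary variables. Consider the following example, due to Karloff and Zwick and reported in [14]. We wish to simulate the constraint $X=1$ by odd-parity checks on three distinct variables. Take auxiliary variables $Y_1,\dots,Y_N$, with $N\ge4$ even, and the checks

$$X\oplus Y_i\oplus Y_j=1,\qquad 1\le i<j\le N .$$

If $X=1$, all $\binom N2$ checks can be satisfied. If $X=0$, only $N^2/4$ can. After scaling the weights so that the difference is 1, the larger value is $2(N-1)/(N-2)$. This value is the *performance* of the gadget, and smaller performances give stronger reductions. Here the performance decreases to 2, and no gadget reaches 2.

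The main theorem of Trevisan, Sorkin, Sudan and Williamson [14, Theorem 3.12] excludes such behavior when the target family is hereditary. If the source constraint has $s$ satisfying assignments, then at most $2^s$ auxiliary variables are needed, and one linear program (LP) finds an optimal gadget. The proof merges auxiliary variables that take the same values in the intended solutions. Merging is illegal for many natural targets, among them parity checks of length exactly three and clauses of length exactly three. For such targets the theorem gives no way to compute the best performance, or to tell when a search through ever larger gadgets may stop.

We solve both problems for every finite family (Theorem 3.7). Instead of merging, we keep $N$ copies of each auxiliary variable. The gadget conditions then say that certain polynomials have non-negative coefficients in the Bernstein basis of degree $N$. The difficulty is that $N$ is an unbounded integer. Moreover, some of the polynomials must vanish at a corner of the cube, so the classical theorems on strictly positive polynomials do not apply. We show that $N$ can nevertheless be replaced by a real parameter. Quantifier elimination over the reals then gives an algorithm and a bound on $N$.

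Two features of the hereditary case do not survive. The best performance can be irrational (Proposition 4.1). An optimal gadget can also exist and need a number of variables doubly exponential in $s$ (Theorem 5.4). The method behind the second result also shows that, for general hereditary families, the bound of [14] is tight up to a factor polynomial in $s$ (Theorem 5.5).

| target family | previous upper bound | our upper bound | our lower bound |
|---|---|---|---|
| hereditary | $2^s$ [14] | | $2^s/s^{O(1)}$ |
| arbitrary | none | $2^{2^{\mathrm{poly}(2^s+k)}}$ | $2^{2^{\Omega(s)}}$ |

*Table 1: Auxiliary variables in a smallest optimal gadget, when one exists, for a fixed finite target family. The source has arity $k$ and $s$ satisfying assignments. Each lower bound holds for one particular family and infinitely many sources.*

A gap of one exponential remains in the second row. The families in our lower bounds have large constant arity, and we claim no such bounds for targets like CUT or 2SAT.

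**Related work.** The definition of a gadget is due to Bellare, Goldreich and Sudan [3]. The numerical applications in [14] have been overtaken: see Karloff and Zwick [10] for MAX 3SAT, and the recent preprint [13] on optimal NP-hardness for MAX CUT. The structural theorem is still used in its original form, for example by Håstad et al. [9] and Martinsson [12]. We know of no earlier extension of it to all non-hereditary families. The algebraic theory of valued constraints [6] has similar canonical constructions, but it allows repeated variables. Size bounds have been studied for primitive positive definitions [4] and for cut sparsifiers [11]. These concern exact representations, not the cost of reaching optimal performance.

Our proofs borrow several ideas. The domination argument in Lemma 3.5 adapts the one behind Pólya's theorem with zeros, due to Castle, Powers and Reznick [5]. The comparison of sampling with and without replacement is that of Diaconis and Freedman [7]. Section 5.2 uses the standard device of repeated squaring, and the use of the group $A_5$ in Section 5.3 is inspired by Barrington [1].

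**Organization of this paper.** Section 2 fixes terminology. Section 3 develops the linear programs and proves the main theorem. Section 4 works out an example with an irrational answer. Section 5 proves the two lower bounds.

## 2 Definitions

We follow [3, 14], and write $[n]=\{1,\dots,n\}$.

**Definition 2.1** A **constraint family** $\mathcal F$ is a set of Boolean functions. All our families are finite and non-empty. A **constraint from $\mathcal F$** is a member of $\mathcal F$ applied to a tuple of *distinct* variables. The family is **hereditary** if identifying two arguments of a member always gives a constant function or, up to the order of the arguments, another member.

Throughout, the source $f:\{0,1\}^k\to\{0,1\}$ is non-constant and $s=|f^{-1}(1)|$.

**Definition 2.2 [Gadget]** Consider finitely many constraints $C_j$ from $\mathcal F$, with real weights $w_j\ge0$, on **primary variables** $X_1,\dots,X_k$ and some **auxiliary variables**. Given a real $\alpha$, the **slack** at primary assignment $a$ and auxiliary assignment $b$ is

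$$\sigma_a(b)=\alpha-1+f(a)-\sum_j w_jC_j(a,b).$$

Let $S=f^{-1}(1)$. The system is an (ordinary) **$\alpha$-gadget** reducing $f$ to $\mathcal F$ if

1. $\sigma_a(b)\ge0$ for all $a$ and $b$, and
2. for each $a\in S$ there is a **witness** $b(a)$ with $\sigma_a(b(a))=0$.

It is a **strict** $\alpha$-gadget if the same holds with $S=\{0,1\}^k$. We call $\alpha$ its **performance**.

Since $f$ takes the value 0, every performance is at least 1. We write $\alpha^*$ for the infimum of the performances of gadgets of the kind under discussion, ordinary or strict. A gadget is **optimal** if its performance is $\alpha^*$.

**Definition 2.3** A **column** is a function $c:S\to\{0,1\}$. Once witnesses are fixed, the column of an auxiliary variable sends $a$ to the value of that variable in $b(a)$.

Let $l\ge1$ bound the arities in $\mathcal F$. We put

$$m=2^{|S|},\qquad D=|\mathcal F|\,(m+k)^l .$$

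Thus $m$ is the number of columns, $D\ge m+k$, and $D\ge3^l$.

## 3 The General Procedure

Everything in this section applies to either choice of $S$. We first describe a constraint by the columns of its variables.

**Definition 3.1** A **pattern** $\tau$ is a function $g\in\mathcal F$ together with a tuple of arguments, each a primary variable or a column. Columns may be repeated, but primary variables may not.

For $a\in\{0,1\}^k$ and $p=(p_c)\in[0,1]^m$, let $P_{\tau,a}(p)$ be the probability that $g$ is satisfied when the primary variables are set by $a$ and each occurrence of a column $c$ is independently set to 1 with probability $p_c$. Given $\alpha$ and pattern weights $w_\tau$, the **slack polynomials** are

$$q_a(p)=\alpha-1+f(a)-\sum_\tau w_\tau P_{\tau,a}(p).$$

For $a\in S$, let $e_a\in\{0,1\}^m$ be the point whose coordinate $c$ is $c(a)$.

There are at most $D$ patterns. Each $P_{\tau,a}$ has total degree at most $l$ and integer coefficients of magnitude at most $4^l$.

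**Definition 3.2** Write $(x)_j=x(x-1)\cdots(x-j+1)$. For real $N\ge l$ and $i\in\mathbb R^m$, let $\Lambda_{N,i}$ be the linear functional on polynomials of total degree at most $l$ given by

$$\Lambda_{N,i}\Big(\prod_c p_c^{\beta_c}\Big)=\prod_c\frac{(i_c)_{\beta_c}}{(N)_{\beta_c}} .$$

For an integer $N\ge l$, the program $\mathrm{LP}_N$ has variables $\alpha$ and $w_\tau\ge0$. It minimizes $\alpha$ subject to

$$q_a(e_a)=0\qquad(a\in S),\tag{1}$$

$$\Lambda_{N,i}(q_a)\ge0\qquad\big(a\in\{0,1\}^k,\ i\in\{0,\dots,N\}^m\big).\tag{2}$$

Its value is $\alpha_N$, taken to be $\infty$ if it is infeasible.

For integer $N\ge l$, the formula for the factorial moments of a binomial distribution gives

$$q(p)=\sum_{i\in\{0,\dots,N\}^m}\Lambda_{N,i}(q)\prod_c\binom N{i_c}p_c^{i_c}(1-p_c)^{N-i_c}.\tag{3}$$

The products on the right form the Bernstein basis. They are linearly independent, so the coefficients in (3) are unique.

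**Lemma 3.3** Let $N\ge l$ be an integer.

1. A feasible solution $(\alpha,w)$ of $\mathrm{LP}_N$ yields an $\alpha$-gadget with $mN$ auxiliary variables.
2. An $\alpha$-gadget with at most $N$ auxiliary variables of each column yields a feasible solution of $\mathrm{LP}_N$ with the same $\alpha$.

**Proof:** For the first part, create a class of $N$ variables for each column. Spread the weight $w_\tau$ uniformly over all ways of replacing the columns in $\tau$ by distinct variables from the corresponding classes. By symmetry, $\sigma_a(b)$ depends only on $a$ and the numbers $i_c$ of ones in the classes.

Set the variables of class $c$ to 1 independently with probability $p_c$. The variables within a constraint are distinct, so the expected slack is $q_a(p)$. By uniqueness in (3), the slack at counts $i$ is $\Lambda_{N,i}(q_a)\ge0$. For $a\in S$, giving all of class $c$ the value $c(a)$ produces slack $q_a(e_a)=0$.

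For the second part, add unused variables until each column occurs exactly $N$ times. Let $w_\tau$ be the total weight of the constraints with pattern $\tau$. Again $q_a(p)$ is the expected slack. Hence $\Lambda_{N,i}(q_a)$ is the average of $\sigma_a(b)$ over the assignments $b$ with counts $i$, and is non-negative. At $p=e_a$ the random assignment is the witness for $a$, which gives (1). $\square$

So $\alpha_N$ is non-increasing and tends to $\alpha^*$. An optimal gadget exists exactly when some $\alpha_N$ is finite and equals $\alpha^*$.

We will also use the following **sampling estimate**. Drawing at most $l$ variables with replacement from classes of size $N$ produces a repetition with probability at most $l^2/N$. Thus, when a total weight $w$ is spread over classes as above, the satisfied weight at counts $i$ is within $l^2w/N$ of its expectation under independent bits with biases $i_c/N$. If a small error is allowed, this already bounds the size.

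**Proposition 3.4** Suppose that an $\alpha$-gadget reduces $f$ to $\mathcal F$, and let $0<\eta\le1$. Then there is a system from $\mathcal F$ with $m\lceil l^22^l\alpha/\eta\rceil$ auxiliary variables that satisfies Definition 2.2 with condition 1 weakened to $\sigma_a(b)\ge-\eta$.

**Proof:** Delete the unsatisfiable constraints. A uniformly random assignment satisfies each remaining constraint with probability at least $2^{-l}$, so the total weight is at most $2^l\alpha$. Collect the weights by pattern. The polynomials $q_a$ are expected slacks, hence non-negative on $[0,1]^m$, and they satisfy (1). Spread the pattern weights over classes of size $\lceil l^22^l\alpha/\eta\rceil$ and apply the sampling estimate. $\square$

Exact gadgets are harder. Non-negativity of $q_a$ on the cube does not imply (2), however large $N$ is. For example, $\Lambda_{N,(1,1)}\big((p_1-p_2)^2\big)=-2/N^2$. Nor can we ask for strict positivity, because of (1). The next lemma deals with this by removing the integrality of $N$ and $i$. For real $N\ge2l$ let

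$$I_N=\{0,1,\dots,l\}\ \cup\ [l,N-l]\ \cup\ \{N-l,N-l+1,\dots,N\}.$$

When $N$ is an integer, $I_N$ contains $\{0,\dots,N\}$.

**Lemma 3.5** Let $q$ have total degree at most $l$. Suppose that $q$ is a non-negative linear combination of products $\prod_c p_c^{\mu_c}(1-p_c)^{\nu_c}$, of arbitrary degrees. Then there is $M\ge2l$ such that $\Lambda_{N,i}(q)\ge0$ for all real $N\ge M$ and all $i\in I_N^m$.

**Proof:** Suppose not. Then $q\ne0$, and there is a sequence of pairs $(N,i)$ with $N\to\infty$, $i\in I_N^m$ and $\Lambda_{N,i}(q)<0$. Pass to a subsequence along which $i/N$ tends to a point $u\in[0,1]^m$.

Replacing $p_c$ by $1-p_c$ in $q$, and $i_c$ by $N-i_c$, leaves $\Lambda_{N,i}(q)$ unchanged. For integers $0\le i_c\le N$ this follows from (3). It then holds for reals, since both sides are rational functions of $(N,i)$. This reflection also preserves $I_N$ and the hypothesis on $q$. So we may assume that $u_c<1$ for all $c$.

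Let $J=\{c:u_c=0\}$. Split $p=(p',p'')$ into the coordinates in $J$ and the others, split $u$ likewise, and write

$$q=\sum_\beta (p')^\beta q_\beta(p'').$$

Each product in the given representation of $q$ is a monomial $(p')^\gamma$ times a polynomial that is positive at $u$. Among the exponents $\gamma$ of the products with positive coefficient, let $G$ consist of those that are minimal in the coordinatewise order. Then:

- If $\gamma\in G$, then $q_\gamma(u'')>0$. Only products with exponent exactly $\gamma$ contribute to $q_\gamma$, and each contributes a positive amount at $u''$.
- If $q_\beta\ne0$, then $\beta\ge\gamma$ for some $\gamma\in G$.

For $|\beta|\le l$ put $\lambda_\beta=\prod_{c\in J}(i_c)_{\beta_c}/(N)_{\beta_c}$. Each $i_c$ is a non-negative integer or is at least $l$, so $\lambda_\beta\ge0$. Increasing $\beta_c$ by one multiplies $\lambda_\beta$ by $(i_c-\beta_c)/(N-\beta_c)\le i_c/N$, and $i_c/N\to0$ for $c\in J$. Therefore $0\le\lambda_\beta\le o(1)\lambda_\gamma$ whenever $\beta\ge\gamma$ and $\beta\ne\gamma$.

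Finally, $\Lambda_{N,i}(q_\beta)\to q_\beta(u'')$ for each $\beta$. Charge every term with $\beta\notin G$ to an element of $G$ below it. This gives

$$\Lambda_{N,i}(q)=\sum_\beta\lambda_\beta\,\Lambda_{N,i}(q_\beta)\ \ge\ \sum_{\gamma\in G}\lambda_\gamma\big(q_\gamma(u'')-o(1)\big).$$

The right side is eventually non-negative, a contradiction. $\square$

We need effective quantifier elimination in the following form.

**Theorem 3.6** [2, Chapters 13 and 14] Consider a prenex formula over the reals with a bounded number of quantifier blocks, $n$ variables in all, and $r$ atoms. Suppose that its polynomials have degree at most $d\ge2$ and integer coefficients of at most $h$ bits. In time $h^{O(1)}(rd)^{n^{O(1)}}$ one can compute an equivalent quantifier-free formula whose polynomials have degree $d^{n^{O(1)}}$ and integer coefficients of $h\,d^{n^{O(1)}}$ bits. Within a time bound of the same form one can decide whether the set defined is empty and, if it is not, find a point of it with algebraic coordinates. The constants depend only on the number of blocks.

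**Theorem 3.7 [Main]** Let $f$ be a non-constant constraint function and let $\mathcal F$ be any finite constraint family, hereditary or not. Consider either ordinary or strict gadgets, with $m$ and $D$ as in Section 2. If some gadget reduces $f$ to $\mathcal F$, then there is an integer $B\le2^{D^{O(1)}}$ with the following properties.

1. If an optimal gadget exists, then $\mathrm{LP}_N$ with $N=2^B$ yields one. It has $m2^B$ auxiliary variables.
2. For every $0<\epsilon\le1$, $\mathrm{LP}_N$ with $N=\lceil(2/\epsilon)^B\rceil$ yields a gadget of performance at most $\alpha^*+\epsilon$. It has $mN$ auxiliary variables.
3. The number $\alpha^*$ is algebraic of degree at most $B$.

Moreover, in time $2^{D^{O(1)}}$ one can decide whether a gadget exists, compute $\alpha^*$ exactly, and decide whether an optimal gadget exists. If it does, one can compute in the same time a class size and pattern weights describing one. All implied constants are absolute.

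**Proof:** Let $\Phi(\alpha,M)$ be the following statement about two real numbers.

> $M\ge2l$, and there are weights $w_\tau\ge0$ satisfying (1) such that $\Lambda_{N,i}(q_a)\ge0$ for all real $N\ge M$, all $i\in I_N^m$ and all $a\in\{0,1\}^k$.

If $\Phi(\alpha,M)$ holds, it holds for all larger $M$, and $\mathrm{LP}_N$ has a solution of value $\alpha$ for every integer $N\ge M$. Conversely, suppose that an $\alpha$-gadget exists. By Lemma 3.3 and (3), each of its $2^k$ slack polynomials satisfies the hypothesis of Lemma 3.5. So $\Phi(\alpha,M)$ holds for some $M$. The set of all performances is therefore exactly

$$A=\{\alpha:\exists M\ \Phi(\alpha,M)\}.$$

Multiplying $\Lambda_{N,i}(q_a)$ by the positive quantity $((N)_l)^l$ clears its denominators. This makes $\Phi$ a first-order formula with two quantifier blocks, $O(D)$ variables and $2^{O(D)}$ atoms. Its polynomials have degree at most $l^2+1$ and coefficients of $D^{O(1)}$ bits. Bounds of the same form, with a bounded number of blocks, hold for "$\alpha\in A$" and for

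$$\Phi_1(M):\quad\exists\alpha\ \big[\Phi(\alpha,M)\wedge\forall\alpha'\in A\ \ \alpha\le\alpha'\big],$$

$$\Phi_2(x,M):\quad\exists\alpha\ \big[\Phi(\alpha,M)\wedge\forall\alpha'\in A\ \ x(\alpha-\alpha')\le1\big].$$

Apply Theorem 3.6 to these three formulas. Let $\Delta\le2^{D^{O(1)}}$ be a positive integer bounding the degrees and bit lengths in the results, and put $B=3\Delta+1$.

Suppose that a quantifier-free formula in one variable defines a non-empty set that is bounded below. The infimum of the set is then a root of one of the formula's non-zero polynomials, since otherwise all signs would be constant near it. If the coefficients are integers of magnitude at most $H$, Cauchy's bound shows that this root is at most $1+H$.

Applied to $A$, this observation proves part 3.

If an optimal gadget exists, then $\Phi_1$ defines a non-empty, upward closed set with infimum at most $1+2^\Delta<2^B$. So $\Phi_1(2^B)$ holds, which proves part 1.

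For part 2, substitute the integer $x=\lceil1/\epsilon\rceil\le2/\epsilon$ into the quantifier-free form of $\Phi_2$. The resulting set of values $M$ is non-empty and upward closed. Its infimum is at most

$$1+(\Delta+1)2^\Delta x^\Delta<(2/\epsilon)^B .$$

Hence $\alpha_N\le\alpha^*+1/x$ for $N=\lceil(2/\epsilon)^B\rceil$.

For the algorithm, a gadget exists if and only if $A$ is non-empty, and an optimal one exists if and only if $\Phi_1$ is satisfiable. The singleton $\{\inf A\}$ is defined by a formula of the same complexity. So is the set of weight vectors that certify $\Phi_1(2^B)$, except that this formula contains a constant of $B+1$ bits. Theorem 3.6 handles each of these in time $2^{D^{O(1)}}$. $\square$

**Remark:** The program $\mathrm{LP}_N$ has at most $D+1$ variables and $|S|+2^k(N+1)^m$ constraints besides non-negativity. The algorithm never writes it down. For fixed $\mathcal F$ the running time is $2^{\mathrm{poly}(m+k)}$, while the program of [14] for hereditary families has up to $2^{m+k}$ constraints.

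## 4 Interlude: An Irrational Performance

A linear program with rational data has a rational value. The next example shows that no single such program can compute $\alpha^*$ in general.

**Proposition 4.1** Let $f(X)=X$. Let $\mathcal F=\{g\}$, where $g$ has arity 4 and accepts the inputs of Hamming weight 1, 2 or 4. For ordinary gadgets,

$$\alpha^*=1+\frac1{3p_0^2+2p_0-1}\approx3.5645,$$

where $p_0$ is the positive root of $6p^3+3p^2=1$. This number is irrational.

**Proof:** The all-ones assignment satisfies every constraint. So the performance of a gadget is $u+v$, where $u$ is the weight of the constraints containing $X$ and $v$ is the weight of the others.

Set $X=0$ and give the auxiliary variables independent values of bias $p$. The two kinds of constraint are violated with probabilities

$$U(p)=(1-p)^3+p^3,\qquad V(p)=(1-p)^4+4p^3(1-p).$$

Every gadget therefore has $uU+vV\ge1$ on $[0,1]$. Taking $p=1$ gives $u\ge1$.

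For $p<1$ we have

$$\frac{1-U(p)}{V(p)}=\frac{3p}{1-3p+3p^2+3p^3}.$$

The derivative has the sign of $1-3p^2-6p^3$, so the maximum $\kappa$ is taken at $p_0\in(0.42,0.43)$. Using $1/p_0=6p_0^2+3p_0$, we get $\kappa=1/(3p_0^2+2p_0-1)$. Also, $V-U=p(3p-3p^3-1)$ is positive on $(0.42,0.43)$. Hence at $p_0$,

$$1\le uU+vV\le U+(u+v-1)V,$$

which gives $u+v\ge1+\kappa$.

Conversely, take $u=1+\delta$ and $v=\kappa$, with $\delta>0$. Then $uU+vV\ge1+\delta/4$ on $[0,1]$. Spread these weights over one class of $N$ variables. By the sampling estimate, for large $N$ every assignment with $X=0$ violates weight at least 1. This gives a gadget of performance $1+\kappa+\delta$.

Finally, $1/p_0$ is a root of $z^3-3z-6$, which is irreducible by Eisenstein's criterion. So $p_0$ satisfies no rational quadratic equation, and $\kappa$ is irrational. $\square$

## 5 Lower Bounds on the Size of Optimal Gadgets

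A lower bound must account for every way of placing variables in the target functions. We first show how optimality can force the placement of the primary variables. The two constructions then control the auxiliary variables.

### 5.1 Locking constraints to blocks

Fix integers $d\ge4$ and $\rho\ge8$, and put $t=d+2$ and $K=\rho t$. For $0\le r\le\rho$, the **codeword of rank $r$** is $\langle r\rangle=1^{rt}0^{K-rt}$.

**Definition 5.1** A **locked function** has $K$ **code positions** $x$, an **escape position** $z$, and $d$ **wires** $y$. It is specified by sets $R_0,\dots,R_\rho,E\subseteq\{0,1\}^d$ with

$$0^d\in R_0,\qquad R_1=\{1^d\},\qquad R_2=\{010^{d-2}\},\qquad R_3=\{100^{d-2}\}.$$

When $z=0$, it accepts if and only if $x=\langle r\rangle$ and $y\in R_r$ for some $r$. When $z=1$, it accepts if and only if $y\in E$. The values of the first four wires are called the **mode**.

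**Definition 5.2** A **block function** $f$ has $n\ge2$ blocks of $K$ variables each. Its satisfying assignments, called **rows**, meet three requirements.

1. Every row gives every block a codeword.
2. For $r=0,1,2,3$, giving every block rank $r$ is a row. We call it constant row $r$.
3. There is a distribution on rows under which, for all $u\ne v$, block $u$ has rank 0 and block $v$ has rank $\rho$ with probability at least $1/4$.

Fix a gadget for such an $f$, and a witness for each row. A constraint **belongs to block $u$** if:

- its code positions hold the $K$ variables of block $u$;
- its other positions hold auxiliary variables; and
- on every row, under the witness, its escape variable is 0 and its code positions read the codeword of block $u$.

**Lemma 5.3** Let $f$ be a block function with $n$ blocks. Consider an $\alpha$-gadget for $f$ made of locked functions with positive weights, where repeated variables are allowed. Then $\alpha$ is the total weight, the witness of each row satisfies all constraints, and $\alpha\ge n$. If $\alpha=n$, then every constraint belongs to a block, and the constraints of each block have total weight 1.

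**Proof:** The all-zero assignment satisfies $f$ and every constraint. This gives the first two claims.

For a constraint $C$ and a row $a$, let $n_C(a)$ count the primary variables whose flip in $(a,b(a))$ violates $C$. Flipping one primary variable destroys a codeword, so it must violate weight at least 1. Thus

$$\sum_C w_C\,n_C(a)\ge Kn\qquad\text{for every row }a.\tag{4}$$

Choose a random row as follows. With probability $1/2$, use the distribution of Definition 5.2. With probability $1/8$ each, take constant row 1, 2 or 3. With the remaining probability $1/8$, take a uniformly random row. We claim that $\mathbb E\,n_C\le K$, with equality only if $C$ belongs to a block.

Let $z$ be the escape variable of $C$. On a row where $z=1$ we have $n_C\le d+1$. So if $\Pr[z=1]\ge1/8$, then $\mathbb E\,n_C\le d+1+7K/8<K$.

Assume now that $\Pr[z=1]<1/8$. Then $z=0$ on constant rows 1, 2 and 3. Also, for all $u\ne v$, we have $z=0$ on some row where block $u$ is all zeros and block $v$ is all ones. It follows that $z$ is auxiliary. It also follows that no variable of block $u$ precedes a variable of block $v$ in the code positions, since a codeword has no 0 before a 1. Hence all primary variables in code positions come from a single block $u$.

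Suppose that on one of constant rows 1, 2, 3 the code positions read a codeword other than that of block $u$. The two Hamming weights differ by at least $t$, so at least $t$ variables of block $u$ are missing from the code positions. Then $C$ contains at most $K-t+d<K$ primary variables, and $\mathbb E\,n_C<K$.

Otherwise, on constant row $r\in\{1,2,3\}$ the wires read the element of $R_r$. Each wire is then 1 on constant row 1, and 0 on constant row 2 or 3. No primary variable behaves in this way, so the wires hold auxiliary variables. Hence $n_C\le K$ on every row. Every row has positive probability, so $\mathbb E\,n_C=K$ forces $n_C=K$ on every row. In that case the code positions hold all of block $u$, and $z=0$ on every row. The code positions then read a codeword of the same Hamming weight as block $u$, which is the same codeword. This proves the claim.

Averaging (4) gives $\alpha\ge n$. If $\alpha=n$, then every constraint belongs to a block. Flipping a variable of block $u$ shows that the constraints of that block have weight at least 1, and so exactly 1. $\square$

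### 5.2 Reducing to a non-hereditary family

The next construction has a slack polynomial whose minimum is positive but doubly exponentially small. A non-negative function of few variables cannot have so small a mean together with a large Fourier coefficient.

**Theorem 5.4** There is a family $\mathcal F$ of five functions with the following property. For every $L\ge1$ there is a function $f$, with $k=\Theta(L)$ and $s=\Theta(L)$, such that an optimal ordinary gadget reducing $f$ to $\mathcal F$ exists, and every such gadget has at least $2^{2^L-1}$ auxiliary variables.

**Proof:** *The family.* Take $d=13$ and $\rho=19$. The wires are four mode wires, three control wires $\kappa_1,\kappa_2,\kappa_3$, and six data wires $\xi_1,\dots,\xi_4,\zeta_1,\zeta_2$. Name the ranks $4,\dots,18$ by the triples $(\tau,\theta,\theta')$, where $\tau\in[5]$ and $\theta\ge\theta'$ are bits. The family consists of locked functions $g_1,\dots,g_5$. For $g_\tau$:

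- $R_0$ requires mode 0000 and $\kappa_1\oplus\kappa_2=\kappa_3=0$.
- $R_{19}$ requires mode 0000 and $\kappa_1\oplus\kappa_2=\kappa_3=1$.
- $R_{(\tau,\theta,\theta')}$ requires mode 0010, all $\xi$'s equal to $\theta$, and both $\zeta$'s equal to $\theta'$.
- $R_{(\tau',\theta,\theta')}$ is empty for $\tau'\ne\tau$.
- $E$ is the complement of the event in Table 2.

Wires that are not mentioned are unrestricted. The table also lists $n=5L+5$ blocks. Each block $u$ has a type $\tau(u)$ and a level $j\in[L]$.

| type | violating event when $z=1$ | probability | blocks of this type |
|---|---|---|---|
| 1 | $\xi_1=\xi_2=0$ | $(1-p_j)^2$ | two at level 1 |
| 2 | $\xi_1=\xi_2=1,\ \zeta_1=\zeta_2=0$ | $p_j^2(1-p_{j+1})^2$ | two at each level |
| 3 | $\xi_1\xi_2=0,\ \zeta_1=\zeta_2=1$ | $(1-p_j^2)p_{j+1}^2$ | two at each level |
| 4 | $\xi_1=\dots=\xi_4=1$ | $p_j^4$ | one at each level |
| 5 | $\zeta_1=\zeta_2=1$ | $p_{j+1}^2$ | three at level $L$ |

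*Table 2: The probabilities are for independent bits, with bias $p_j$ on the $\xi$'s and $p_{j+1}$ on the $\zeta$'s.*

The five blocks of types 2, 3 and 4 at level $j$ together contribute $(2p_{j+1}-p_j^2)^2+2p_j^2-2p_{j+1}^2$. So the sum of the probabilities over all blocks telescopes to

$$W(p)=1+(2p_1-1)^2+\sum_{j=1}^L(2p_{j+1}-p_j^2)^2+p_{L+1}^2 .\tag{5}$$

The squares cannot all vanish. Hence the minimum of $W$ on $[0,1]^{L+1}$ exceeds 1.

*The source.* Let $b$ be least with $2^b-1\ge n+b$, so that $2^b=O(n)$. List the non-zero vectors of $\mathbb F_2^b$ by non-decreasing Hamming weight, and let $v_1,\dots,v_{n+b}$ begin the list. The first $b$ are the unit vectors. For each $u\in[n]$, choose distinct $i(u),i'(u)<b+u$ with $v_{b+u}=v_{i(u)}+v_{i'(u)}$. The rows of $f$ are:

- constant rows 1, 2 and 3;
- for each linear form $\ell$ on $\mathbb F_2^b$, the *linear row* giving block $u$ rank 0 if $\ell(v_{b+u})=0$, and rank 19 otherwise;
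- for $0\le h\le L+1$, the *address row* $h$, giving a block $u$ of level $j$ the rank $(\tau(u),\mathbf 1[j\le h],\mathbf 1[j+1\le h])$.

The zero form gives constant row 0. Two distinct non-zero vectors over $\mathbb F_2$ are independent, so a uniformly random $\ell$ meets requirement 3 of Definition 5.2. Thus $f$ is a block function, with $k=Kn$ and $s=\Theta(L)$.

*An optimal gadget.* Take an escape variable $z$, four mode variables, control variables $Z_1,\dots,Z_{n+b}$, and classes $U_1,\dots,U_{L+1}$ of $N$ variables each. For a block $u$ of level $j$, apply $g_{\tau(u)}$ to block $u$, $z$, the mode variables, the triple $(Z_{i(u)},Z_{i'(u)},Z_{b+u})$, four distinct variables of $U_j$, and two distinct variables of $U_{j+1}$. Spread weight 1 uniformly over the choices of the last six variables.

On each row all constraints can be satisfied with $z=0$. For a constant row, use the prescribed wire values. For a linear row, put $Z_i=\ell(v_i)$. For address row $h$, give all of $U_j$ the value $\mathbf 1[j\le h]$.

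We must show that an assignment violating weight less than 1 gives the primary variables a row. If $z=1$, the sampling estimate and $\min W>1$ show that the violated weight is at least 1, once $N$ is large. So $z=0$. Each block has a satisfied constraint, so all blocks hold codewords whose ranks allow the current mode. There are three cases.

- If the mode is 1111, 0100 or 1000, we have a constant row.
- If the mode is 0000, the control equations give $Z_i=\ell(v_i)$ for some $\ell$ and all $i$. We have a linear row.
- If the mode is 0010, each block demands a value on each of its two classes. Suppose that two blocks demand opposite values on a class with a fraction $p$ of ones. Together they violate weight at least $p+(1-p)=1$. So the demands agree. They are non-increasing in $j$, and we have an address row.

This is an $n$-gadget, and it is optimal by Lemma 5.3.

*The lower bound.* Take any optimal gadget, discard its zero weights, and apply Lemma 5.3. A constraint of block $u$ is satisfied on the address rows, so it uses $g_{\tau(u)}$. Let $U_j$ now be the set of variables that occur on a $\xi$-wire at level $j$ or on a $\zeta$-wire at level $j-1$. Such a variable has value $\mathbf 1[j\le h]$ on address row $h$. So the sets $U_j$ are disjoint, and they contain no escape variable.

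Fix a primary assignment with $f=0$. Set all auxiliary variables outside the sets $U_j$ to 1; these include all escape variables. Give the variables of $U_j$ independent values of bias $p_j$. The variables of a constraint from $\mathcal F$ are distinct, and each block has weight 1. So the expected slack is exactly $W(p)-1$.

Put $p_j=2^{1-2^j}$ for all $j$, so that $p_1=1/2$ and $2p_{j+1}=p_j^2$. Let $\varphi\ge0$ be the expected slack conditioned on the values in $U_1$. Expand it as

$$\varphi=\sum_{T\subseteq U_1}\hat\varphi(T)\prod_{Y\in T}(2Y-1).$$

Changing the bias on $U_1$ to $(1+x)/2$ gives, for $-1\le x\le1$,

$$\sum_T\hat\varphi(T)\,x^{|T|}=W\Big(\frac{1+x}2,p_2,\dots,p_{L+1}\Big)-1 .$$

By (5), the constant term is $p_{L+1}^2$ and the coefficient of $x^4$ is $1/16$. Since $\varphi\ge0$, we have $|\hat\varphi(T)|\le\hat\varphi(\emptyset)$ for all $T$. Therefore

$$\frac1{16}\le\binom{|U_1|}4p_{L+1}^2\le\frac{|U_1|^4}{24}\,2^{2-2^{L+2}},$$

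and $|U_1|\ge2^{2^L-1}$. $\square$

### 5.3 Reducing to a hereditary family

We now force an optimal gadget to use at least a $1/s^{O(1)}$ fraction of all columns. We need a classical fact about groups.

**Hall's lemma** [8]. Let $A$ be a non-abelian finite simple group, and let $\phi_1,\dots,\phi_r:G\to A$ be surjective homomorphisms with distinct kernels. Then $(\phi_1,\dots,\phi_r):G\to A^r$ is surjective.

**Theorem 5.5** There is a finite hereditary family $\mathcal F$ with the following property. For every $n\ge2$ there is a function $f$, with $k=720n$ and $s=2^n+12n+17$, that has optimal ordinary and strict gadgets reducing it to $\mathcal F$. Every optimal gadget of either kind has at least

$$2^{2^n-2}\ \ge\ \frac{2^s}{2^{19}s^{12}}$$

auxiliary variables.

**Proof:** *The family.* Let $\Omega\subseteq\{0,1\}^3$ have five elements, including 000 and 100. Let $\pi_0$ be a 3-cycle of $\Omega$ that fixes 000, and let $\pi_1$ be a 5-cycle. They generate the alternating group $A_5$ on $\Omega$.

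Take $d=22$ and $\rho=30$, so that $K=720$. The wires are four mode wires and six *cables* of three wires each. Apart from ranks 1, 2 and 3, the ranks and their sets $R_r$ are as follows.

- *Group ranks.* Ranks 0 and 30 stand for $\pi=\pi_0$ and $\pi=\pi_1$. The mode is 0000, and the cables read $(\omega,\omega,\pi\omega,\omega,\pi\omega,\omega)$ for some $\omega\in\Omega$.
- *Address ranks*, one for each $0\le j\le18$. The mode is 0010, and the 18 cable wires read $1^j0^{18-j}$.
- *Parity ranks*, one for each $0\le j\le6$. The mode is 0001, and the parities of the six cables read $1^j0^{6-j}$.

Let $g^+$ be this locked function with $E=\{0,1\}^{22}$, and let $g^-$ be the one with $E=\emptyset$. Let $\mathcal F$ consist of $g^+$, $g^-$ and all functions obtained from them by identifying arguments.

*The source.* Number $3n+3$ cables, and their $9n+9$ wires, consecutively. Block $u\in[n]$ *sees* cables $3u-2,\dots,3u+3$, so consecutive blocks share three cables. The rows of $f$ are:

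- constant rows 1, 2 and 3;
- a *group row* for each $\psi\in\Psi=\{\pi_0,\pi_1\}^n$, giving block $u$ the rank of $\psi_u$;
- for $0\le h\le9n+9$, the *address row* $h$, giving each block the address rank of the part it sees of the wire string $1^h0^{9n+9-h}$;
- for $0\le h\le3n+3$, the *parity row* $h$, defined likewise from the parity string $1^h0^{3n+3-h}$.

There are $2^n+12n+17$ rows. The uniform distribution on group rows shows that $f$ is a block function.

Define $\gamma_u\in A_5^\Psi$ by $\gamma_u(\psi)=\psi_u$. It acts coordinatewise on $\Omega^\Psi$.

*An optimal gadget.* Take an escape variable $z$, four mode variables, and a triple of variables $Y_{e,\lambda}$ for each cable $e$ and each $\lambda\in\Omega^\Psi$. For each $u$ and $\lambda$, place a constraint of weight $1/|\Omega^\Psi|$ on block $u$, $z$, the mode variables and the triples

$$Y_{3u-2,\lambda},\quad Y_{3u-1,\lambda},\quad Y_{3u,\gamma_u\lambda},\quad Y_{3u+1,\lambda},\quad Y_{3u+2,\gamma_u\lambda},\quad Y_{3u+3,\lambda}.$$

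Use $g^-$ for $u=1$ and $g^+$ for the other blocks.

On each row all constraints can be satisfied with $z=0$. On group row $\psi$, put $Y_{e,\lambda}=\lambda(\psi)$. On the other rows, give $Y_{e,\lambda}$ a suitable value that does not depend on $\lambda$.

Now suppose that the primary assignment is not a row. With $z=1$ the satisfied weight is exactly $n-1$. With $z=0$, weight 1 is lost if some block is not a codeword or disagrees with the mode. Otherwise the blocks all have address ranks or all have parity ranks. Two consecutive blocks must then disagree about a shared cable, since agreeing windows would assemble into a non-increasing string and give a row. The triples of that cable pair off the constraints of the two blocks, and at least one constraint in each pair is violated. Again weight 1 is lost.

So this is a strict $n$-gadget. By Lemma 5.3 it is optimal among both ordinary and strict gadgets.

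*The lower bound.* Take any $n$-gadget, discard its zero weights, and apply Lemma 5.3. Each cable position of each constraint now corresponds to one of the $9n+9$ numbered wires. A variable on wire $i$ has value $\mathbf 1[i\le h]$ on address row $h$. So it occurs on no other wire, and in no mode or escape position.

Fix a cable $e$ shared by blocks $u$ and $u+1$. For a triple $T$ of variables, let $w_u(T)$ be the weight of the constraints of block $u$ that carry $T$ on cable $e$. Define $w_{u+1}(T)$ likewise. We claim that

$$w_u(T)=w_{u+1}(T)\qquad\text{for all }T.\tag{6}$$

Start from parity row $e-1$ and its witness, and give block $u+1$ its value from parity row $e$. Blocks $u$ and $u+1$ now disagree about the parity of cable $e$, so $f=0$. Reassign the variables of cable $e$ arbitrarily. The constraints of all other blocks remain satisfied. A constraint of block $u$ holds exactly when its triple on $e$ is even, and one of block $u+1$ exactly when its triple is odd. With $\chi_T=\prod_{Y\in T}(-1)^Y$, the satisfied weight is

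$$n-1+\frac12\sum_T\big(w_u(T)-w_{u+1}(T)\big)\chi_T .$$

This never exceeds $n-1$. The sum has mean zero, so it vanishes identically. The three wires of $e$ use disjoint sets of variables, so distinct triples give distinct characters $\chi_T$. This proves (6).

A constraint $C$ determines an element $\lambda_C\in\Omega^\Psi$, where $\lambda_C(\psi)$ is the value of its first cable on group row $\psi$. Let $O_u$ be the set of the $\lambda_C$ for the constraints $C$ of block $u$. Applying (6) to the three cables shared by blocks $u$ and $u+1$ gives

$$O_u=O_{u+1},\qquad\gamma_uO_u=O_{u+1},\qquad O_u=\gamma_{u+1}O_{u+1}.$$

Hence the non-empty set $O_1$ is invariant under the group $G$ generated by $\gamma_1,\dots,\gamma_n$.

Let $\Psi'$ consist of the $2^n-2$ non-constant sequences in $\Psi$. Evaluation at any $\psi\in\Psi'$ maps $G$ onto $A_5$. These maps have distinct kernels: if $\psi_u=\pi_0$ and $\psi'_u=\pi_1$, then $\gamma_u^3$ is trivial at $\psi$ but not at $\psi'$. By Hall's lemma, $G$ projects onto $A_5^{\Psi'}$, which is transitive on $\Omega^{\Psi'}$. So $O_1$ projects onto $\Omega^{\Psi'}$.

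Since $\Omega$ contains 000 and 100, the columns of the variables on wire 1 restrict to every Boolean function on $\Psi'$. There are therefore at least $2^{2^n-2}=2^{s-12n-19}$ such variables. The inequality in the statement follows from $2^n\le s$. $\square$

Thus a bound valid for all finite hereditary families cannot replace the $2^s$ of [14] by $2^{(1-\delta)s}$ for any $\delta>0$, even with a constant factor depending on the family. For strict gadgets, such a bound must remain doubly exponential in $k$.
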